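# The Cost of Being Seen When Attack Times Are Random: A Sharp Two-Thirds Bound for Complete Graphs with Identical Nodes or Many Patrollers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the patrol game of Lin, Atkinson, Chung, and Glazebrook when the attacker can watch the patroller before he strikes. We assume a complete graph, equal costs, and bounded, integer-valued random attack times. We give a lower bound on the patrol effort needed to reach a given detection probability. The bound covers all history-dependent policies, is asymptotically tight when nodes and patrollers are replicated in proportion, and solves the game exactly when the attack times have nonincreasing mass functions on the positive integers. For $n\ge2$ identical nodes, a two-parameter policy keeps at least $2n/(3n-1)$ of the detection probability available to an unseen patroller, and we construct an attack time for which no policy keeps more. For nodes that differ, the worst-case fraction is exactly $2/3$ in the replication limit. With one patroller and differing nodes, it lies between $1-1/e$ and $2/3$, and tends to $2/3$ as the shortest possible attack time grows.

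*Subject classifications:* search/surveillance; games/group decisions; renewal processes.

## 1. Introduction

Many patrols take place in plain view. A museum guard wears a uniform, a harbor boat carries markings, and a rotating camera shows where it points. An intruder can wait near his target and start when the next inspection seems far away. The defender then has two competing aims. Evenly spaced inspections waste little effort, but irregular ones are harder to anticipate.

One branch of the literature assumes that the attacker sees nothing. Alpern et al. (2011) studied such a game on a graph with a fixed attack time, and Lin et al. (2013) gave each node its own attack time distribution. A second branch lets the attacker observe the patrol (Basilico et al. 2012). For complete graphs with deterministic attack times, Brázdil et al. (2015, 2018) bounded the detection probability by counting visits and built policies that approach or attain the bound. Duan et al. (2020) showed that uniformly random visits come within a constant factor of such a bound. Alpern et al. (2022) considered an attacker who sees only his own node and chooses how long to wait after the patroller leaves it, again with a fixed attack time.

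In this paper, the attack time is random and the patroller is visible. Lin et al. (2013, §5) proposed this combination for future research. Their heuristic mixes finitely many periodic patterns, so a watching attacker can eventually predict it. We ask how much of their detection probability any policy can preserve.

The nearest earlier result is that of Lin (2022). For a perimeter patrolled at a given long-run rate, with a deterministic attack time, he showed that visibility costs the defender nothing. His policy offers chances of a visit on a grid matched to the attack time. No single grid fits a random attack time, and the best general guarantee we know for that case is the factor $1-1/e$ that comes from independent visits.

Our results concern complete graphs with equal costs and bounded integer attack times.

1. We give a bound that accounts for what the attacker sees. It is asymptotically tight when nodes and patrollers are replicated in proportion (Theorem 2). It is exact, even for one patroller, when all attack times have nonincreasing mass functions on the positive integers (Theorem 1).
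2. For $n$ identical nodes with attack time $X$, visibility is free in the replication limit if and only if $\min(X,n)$ is deterministic (Proposition 2).
3. For $n$ identical nodes and one patroller, the worst-case ratio of visible to unseen detection probability is exactly $2n/(3n-1)$ (Theorem 3).
4. For nodes that differ, the worst-case ratio is $2/3$ in the replication limit (Corollary 1). With one patroller, it tends to $2/3$ as the shortest possible attack time grows (Corollary 2).

We do not determine the exact constant for one patroller on differing nodes with unrestricted attack times.

Section 2 sets up the game. Section 3 develops the lower bound and the extremal example, and §4 constructs the matching policies. Section 5 lists open questions. Proofs not given in the text are in the appendix.

## 2. A Patrol Model

A patroller inspects one node of a complete graph with $n\ge2$ nodes at each time $1,2,\ldots$. A *policy* is any probability distribution over sequences of visits. An attack on node $i$ lasts $X_i$ periods, where $X_i$ is a bounded, positive, integer-valued random variable. Its value is independent of the patrol and is not known when the attack starts. An attack begun between times $t$ and $t+1$ is detected if node $i$ is visited at one of the times $t+1,\ldots,t+X_i$. All successful attacks cost the same, as in the experiments of Lin et al. (2013), so we measure performance by the detection probability. Write

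$$S_i(j)=P(X_i\ge j),\qquad R_i(d)=E[\min(X_i,d)].$$

If the patroller is unseen, each node is scored by the lower limit of its average detection probability over starting periods. Let $U$ be the supremum, over policies, of the smallest score. Thus $1-U$ is the optimal evasion probability against the strategic attacker of Lin et al. (2013).

If the patroller is visible, the attacker knows the policy and the *history*, meaning the record of visits so far. A policy *guarantees* $v$ at node $i$ if, after every history of positive probability, an attack begun at node $i$ is detected with conditional probability at least $v$. Let $V$ be the supremum of the values that can be guaranteed at all nodes at once. Clearly $V\le U$.

This definition does not depend on rare events. For any policy and any $v>V$, an attacker who waits will almost surely find an attack whose detection probability is below $v$ (§A.1).

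We also use the *$m$-fold amplification* of Lin et al. (2013, §3.2.4), in which $m$ coordinated patrollers guard a complete graph with $m$ copies of each node. Denote its values by $U^m$ and $V^m$. Assigning the patrollers to separate copies of the graph shows that $V^m\ge V$ and $U^m\ge U$.

One visit can detect attacks of length $x$ from at most $x$ starting periods. Hence a node visited at long-run expected rate $f$ has score at most

$$u_i(f)\equiv E[\min(1,fX_i)]=fR_i(1/f).$$

Take a sequence of horizons along which all visit rates converge, and consider the least visited copy of each node. For every $m$, we obtain

$$U^m\le\bar U\equiv\max\Big\{\min_i u_i(f_i):\ f_i\ge0,\ \sum_i f_i\le1\Big\}.\tag{1}$$

This is a relaxation of the linear program in Lin et al. (2013, §4.3). Any maximizer has $0<f_i<1$ for all $i$. For identical nodes, cycling through the nodes attains the bound, so $U^m=\bar U=R(n)/n$.

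In our constructions, we verify each guarantee conditional on all random draws the patroller has made so far, which implies the guarantee conditional on the history. Unused visits may be spent anywhere.

## 3. Lower Bound on Patrol Effort

### 3.1. Single-Node Problem

Fix a node and drop its subscript. The node's *age* is the time since its last visit, and a *gap* is the time between consecutive visits. As in Alpern et al. (2022), the attacker may wait until the age reaches a chosen value $a$. For $v\in(0,1]$, call a random gap $G\ge1$ *$v$-safe* if

$$\sum_{j\ge1}S(j)P(G=a+j)\ \ge\ vP(G>a),\qquad a=0,1,\ldots.\tag{2}$$

In terms of the hazards $h(a)=P(G=a\mid G\ge a)$, the detection probability at age $a$ is

$$1-E\Big[\prod_{j=1}^{X}\big(1-h(a+j)\big)\Big].\tag{3}$$

Condition (2) requires (3) to be at least $v$ at every reachable age. Raising a hazard never lowers (3).

Let $M(v)$ be the largest mean of a $v$-safe gap. Finding it is a linear program in the variables $P(G=a)$, and $G=1$ is always feasible. If $X\le B$, then (2) gives $P(a<G\le a+B)\ge vP(G>a)$, so

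$$P(G>lB)\le(1-v)^l,\qquad l=1,2,\ldots.\tag{4}$$

The feasible distributions therefore form a compact set on which the mean is continuous, and the maximum is attained.

**Proposition 1.** *If a policy for $m$ patrollers on any finite graph guarantees $v_i>0$ at each node $i$, then $\sum_i1/M_i(v_i)\le m$. This holds even if the guarantee at each node is required only conditional on the visits to that node.*

The proof is in §A.2. Applying the proposition to the amplification gives

$$V^m\le\bar V\equiv\sup\Big\{v\in(0,1]:\ \sum_{i=1}^n\frac1{M_i(v)}\le1\Big\},\qquad m=1,2,\ldots.\tag{5}$$

### 3.2. Optimality of the Memoryless Policy in Special Cases

Suppose the node is visited independently in each period with probability $\theta\in(0,1)$. The detection probability is then

$$v_\theta=1-E[(1-\theta)^X]$$

at every age. To compare other policies with this one, define

$$k(j)=E\big[(1-\theta)^{X-j}\,\mathbf 1\{X\ge j\}\big],\qquad j\ge1.$$

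Summing a geometric series for each value of $X$ gives

$$S(j)=k(j)+\theta\sum_{l>j}k(l),\qquad v_\theta=\theta\sum_{l\ge1}k(l).\tag{6}$$

We also have

$$k(j)=P(X=j)+(1-\theta)k(j+1).\tag{7}$$

**Lemma 1.** *If $k$ is nonincreasing, then $M(v_\theta)=1/\theta$, and $M(v)<1/\theta$ for $v>v_\theta$.*

*Proof.* The geometric gap shows that $M(v_\theta)\ge1/\theta$. Let $G$ be any $v_\theta$-safe gap, and set $e(s)=P(G=s)-\theta P(G\ge s)$. By (6),

$$\sum_jS(j)P(G=a+j)=\sum_lk(l)\big[P(G=a+l)+\theta P(a<G<a+l)\big].$$

Subtracting $v_\theta P(G>a)=\theta\sum_lk(l)P(G>a)$ turns (2) into

$$\sum_{l\ge1}k(l)\,e(a+l)\ge0,\qquad a=0,1,\ldots.\tag{8}$$

Define multipliers $\nu(0),\nu(1),\ldots$ recursively by

$$\sum_{a=0}^{s-1}\nu(a)k(s-a)=1,\qquad s\ge1.\tag{9}$$

Then $\nu(0)=1/k(1)>0$. Subtracting consecutive equations yields the renewal equation

$$k(1)\nu(s)=\sum_{a<s}\nu(a)\big[k(s-a)-k(s+1-a)\big],\qquad s\ge1.$$

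Hence $\nu\ge0$ by induction, and $\nu\le1/k(1)$ by (9). Multiply (8) by $\nu(a)$ and sum over $a$. The sum converges absolutely by (4), and (9) reduces it to

$$0\le\sum_{s\ge1}e(s)=1-\theta E[G].$$

If $G$ is $v$-safe for some $v>v_\theta$, then (8) is strict at $a=0$, so $E[G]<1/\theta$. □

For each node, $v_\theta$ increases continuously and strictly from 0 to 1. There is thus a unique probability vector $(\theta_1,\ldots,\theta_n)$ that gives all nodes the same detection probability $v^*$. The *memoryless policy* draws each visit independently from this vector.

**Theorem 1.** *Suppose each function $k_i$, computed with $\theta_i$, is nonincreasing. Then the memoryless policy is optimal, and $V^m=\bar V=v^*$ for all $m$. The hypothesis holds whenever $P(X_i=j)$ is nonincreasing in $j\ge1$ for every $i$.*

*Proof.* For $v>v^*$, Lemma 1 gives $\sum_i1/M_i(v)>\sum_i\theta_i=1$. Therefore $v^*\le V\le V^m\le\bar V\le v^*$. If the mass function is nonincreasing, then

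$$\theta k(j+1)=\sum_{l>j}\theta(1-\theta)^{l-j-1}P(X=l)\le P(X=j),$$

and (7) gives $k(j)\ge k(j+1)$. □

Making $k$ constant on $\{1,\ldots,n\}$ produces the example that will turn out to be extremal.

**Example.** Take $n$ identical nodes with

$$P(X=j)=\frac1{2n-1}\quad(1\le j<n),\qquad P(X=n)=\frac n{2n-1}.\tag{10}$$

Here $\theta=1/n$, and backward induction in (7) gives $k(j)=n/(2n-1)$ for $1\le j\le n$. Theorem 1 applies. For every $m$,

$$V^m=\frac n{2n-1},\qquad U^m=\frac{E[X]}n=\frac{3n-1}{2(2n-1)},\qquad\frac{V^m}{U^m}=\frac{2n}{3n-1}.$$

With nine nodes, an unseen patroller detects $13/17$ of the attacks, whereas a visible one can guarantee only $9/17$. The multipliers in (9) vanish except at multiples of $n$, so the attacker needs only the waiting times $0,n,2n,\ldots$. □

### 3.3. Tightness of the Bound with Many Patrollers

Bound (5) ignores conflicts between visits to different nodes. It also ignores whatever the attacker learns by watching other nodes. Neither omission matters in the limit.

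**Theorem 2.** *For every instance of the model in §2, $\lim_{m\to\infty}V^m=\bar V$.*

The proof, in §A.3, holds the number of nodes of each age fixed and randomizes only which of them are visited. The next result, proved in §A.4, shows that the absence of loss found by Lin (2022) depends on the attack time being effectively deterministic.

**Proposition 2.** *For $n$ identical nodes, $\bar V=U$ if $\min(X,n)$ is deterministic, and $\bar V<U$ otherwise.*

## 4. Patrol Policies on Complete Graphs

Let $f$ attain (1). Because $1-(1-f_i)^x\ge(1-1/e)\min(1,f_ix)$, independent visits with probabilities $f_i$ give the standard estimate

$$V\ge(1-1/e)\,\bar U.\tag{11}$$

Independent visits cannot do better in general. For identical nodes with $X=n$, they detect with probability $1-(1-1/n)^n$, although $U=1$. This section shows that one modification suffices to match the example.

### 4.1. Single-Node Problem

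Consider the hazards

$$h(a)=\begin{cases}0,&a<\delta,\\ p,&a=\delta,\\ \theta,&a>\delta.\end{cases}\tag{12}$$

The patroller stays away for a while, returns at a set time with probability $p$, and otherwise becomes memoryless. A pause followed by memoryless play appears as the delayed exponential strategy in the FlipIt game of van Dijk et al. (2013). Here the extra chance at time $\delta$ compensates for the pause.

The next lemma allows $X=0$, which is needed in §4.3.

**Lemma 2.** *Let $X$ be a bounded, nonnegative, integer-valued random variable with $S(1)>0$. Let $d>1$ be real, and set*

$$v=\frac{2R(d)}{2d+\lceil d\rceil-1}.$$

*There exist $\delta\in\{1,\ldots,\lceil d\rceil\}$, $p\in(0,1]$, and $\theta\in(0,1)$ such that the hazards (12) give detection probability at least $v$ at every age, and the mean gap satisfies*

$$\delta+\frac{1-p}\theta\ge d.\tag{13}$$

*Proof.* Replace $X$ by $\min(X,\lceil d\rceil)$. This preserves $R(d)$ and can only lower detection probabilities. Let $D\le\lceil d\rceil$ be the largest possible value of $X$. Since $R(d)\le dS(1)$ and $\lceil d\rceil\ge2$, we have $0<v<S(1)$. Hence $v=v_\theta$ for some $\theta\in(0,1)$. The corresponding function $k$ is positive on $\{1,\ldots,D\}$ and zero beyond it, and (6) remains valid.

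For $\delta=1,\ldots,D$, define

$$K(\delta)=\sum_{j\le\delta}k(j),\qquad p_\delta=\frac{\theta K(\delta)}{k(\delta)},\qquad g_\delta=\delta+\frac{1-p_\delta}\theta=\frac1\theta+\delta-\frac{K(\delta)}{k(\delta)}.$$

By (6), $K(D)=v/\theta$.

First, we check that every $\delta$ with $p_\delta\le1$ provides the required detection probability. At ages $a\ge\delta$, the patrol is memoryless and detects with probability $v$. At age 0, it detects with probability

$$E\big[\big(1-(1-p_\delta)(1-\theta)^{X-\delta}\big)\mathbf 1\{X\ge\delta\}\big]=S(\delta)-k(\delta)+p_\delta k(\delta).$$

By (6), this equals $\theta\sum_{l>\delta}k(l)+\theta K(\delta)=v$. At ages $0<a<\delta$, the wait for the next visit is the wait at age 0 shortened by $a$, so the detection probability is at least $v$.

Second, we find a suitable $\delta$ by averaging. Use the probability weights

$$w_\delta=\frac12\mathbf 1\{\delta=1\}+\frac{k(\delta)}{2K(D)},$$

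and let $\mu=\sum_jjk(j)/K(D)$. We have $g_1=1/\theta$ and $\sum_{\delta\le D}K(\delta)=(D+1-\mu)K(D)$. Consequently,

$$\sum_{\delta\le D}w_\delta g_\delta=\frac1\theta+\mu-\frac{D+1}2.$$

Summing the first identity in (6) over $j$ gives $E[X]=v(1/\theta+\mu-1)$, so

$$\sum_{\delta\le D}w_\delta g_\delta=\frac{E[X]}v-\frac{D-1}2.\tag{14}$$

Put $c=\lceil d\rceil-d$. Because $X\le\lceil d\rceil$, we have $E[X]=R(d)+c\,k(\lceil d\rceil)$. The choice of $v$ gives $R(d)/v\ge d+(D-1)/2$. Moreover, $w_{\lceil d\rceil}=\theta k(\lceil d\rceil)/(2v)\le k(\lceil d\rceil)/v$, where both sides vanish if $D<\lceil d\rceil$. Thus (14) implies

$$\sum_{\delta\le D}w_\delta g_\delta\ \ge\ d+c\,w_{\lceil d\rceil}\ =\ \sum_{\delta\le D}w_\delta\max(d,\delta).$$

Some $\delta\le D$ therefore has $g_\delta\ge\max(d,\delta)$. The inequality $g_\delta\ge\delta$ says that $p_\delta\le1$, and $g_\delta\ge d$ is (13). □

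### 4.2. Identical Nodes

One patroller can give all $n$ nodes hazards of the form (12) at once. The *revisit policy* with parameters $(\delta,p)$ keeps a list of the last $\delta$ nodes visited, starting from any $\delta$ distinct nodes. In each period, it proceeds as follows.

1. With probability $p$, visit the oldest node on the list.
2. Otherwise, visit a uniformly chosen node that is not on the list.
3. Remove the oldest entry and append the node just visited.

If $\delta=n$, we take $p=1$, and the policy cycles through the nodes.

The list always holds distinct nodes. Whatever the history, a node's hazard is $0$ for gaps shorter than $\delta$ and $p$ for a gap of $\delta$. When $\delta<n$, it is $(1-p)/(n-\delta)$ for longer gaps. The detection probability after any history is therefore given by (3).

**Theorem 3.** *For $n\ge2$ identical nodes with a bounded integer attack time, some revisit policy guarantees*

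$$\frac{2R(n)}{3n-1}=\frac{2n}{3n-1}\,U.$$

*For attack time (10), no policy guarantees more. Hence the minimum of $V/U$ over attack time distributions is $2n/(3n-1)$.*

*Proof.* Apply Lemma 2 with $d=n$. If $\delta<n$, then (13) gives $(1-p)/(n-\delta)\ge\theta$. If $\delta=n$, raise $p$ to 1. In both cases, the hazards of the revisit policy are at least those in (12), and the guarantee follows from (3). The example in §3.2 supplies the matching bound. □

The parameters are easy to obtain. One solves a monotone equation for $\theta$ and then checks at most $n$ values of $\delta$.

### 4.3. Nodes with Different Attack Times

Let $f$ attain (1), and apply Lemma 2 to node $i$ with $d=1/f_i$. Since $\lceil d\rceil-1<d$, we obtain $v_i>\frac23u_i(f_i)$ with $1/M_i(v_i)\le f_i$. It follows that $\bar V\ge\min_iv_i>\frac23\bar U$. Theorem 2 and the example now give the following.

**Corollary 1.** *For every instance of the model in §2, $V^m>\frac23U^m$ for all sufficiently large $m$. No larger constant has this property.*

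A single patroller has no copies to work with, but can group nodes whose parameters are close. We form teams of equal size, select a team at random in each period, and let that team take one step of its revisit policy. Brázdil et al. (2018) also assigned patrollers to groups at random, using policies driven by a common clock. Our teams advance only when selected, so a team experiences an attack as a random number of its own steps. Lemma 2 handles that number because it allows an arbitrary distribution.

**Theorem 4.** *In the model of §2, let $f_1,\ldots,f_n$ be positive with sum at most 1, and let $f_{\max}=\max_if_i$. One patroller can guarantee, simultaneously at every node $i$,*

$$\Big(\frac23-18f_{\max}^{1/9}\Big)u_i(f_i).$$

**Corollary 2.** *For a positive integer $b$, let $r_b$ be the infimum of $V/U$ over all single-patroller instances with $X_i\ge b$ for every $i$. Then*

$$\max\Big\{1-\frac1e,\ \frac23-18b^{-1/9}\Big\}\le r_b\le\frac23.$$

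*In particular, $r_b\to2/3$ as $b\to\infty$.*

Both proofs are in §A.5. The error term is uniform in $n$ and in the attack time distributions. It identifies the limit, but is too large to be useful on small graphs.

## 5. Conclusions

On complete graphs with identical nodes, or with sufficiently many patrollers and proportionally many nodes, a visible patroller can keep two-thirds of the unseen detection probability. The constant cannot be raised. In the extremal example, about half of the attacks last exactly one tour of the graph, and the others are spread evenly over shorter durations. No use of memory then improves on independent random visits.

Several questions remain. For one patroller and arbitrary nodes, we have only placed the worst-case ratio in $[1-1/e,\,2/3]$. Proposition 1 holds on every graph, but our policies need unrestricted movement, and sparse graphs will require a bound that includes travel. Finally, an attacker who learns the duration of his attack before choosing when to start is stronger than ours, and may force a different constant.

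## Appendix. Proofs

### A.1. The Attacker Almost Surely Finds an Opportunity

Fix a policy and $v>V$. Call a history *weak* if some attack begun right after it has detection probability below $v$. Suppose that, with positive probability, no weak history occurs. By Lévy's zero–one law, there is a sequence of histories after which the conditional probability of ever meeting a weak history tends to zero.

Consider the continuation policies after these histories. Pass to a subsequence along which the probability of every finite sequence of visits converges. The limits define a policy. A history with positive probability under this policy has probability bounded away from zero far along the subsequence, so it is eventually not weak there. Because attack times are bounded, the conditional detection probabilities converge. The limit policy therefore guarantees $v$, contradicting $v>V$. □

### A.2. Proof of Proposition 1

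Fix a node. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be its visit times. Condition on the node's visit record through $\tau_l$, and put $G=\tau_{l+1}-\tau_l$. This record and the event $G>a$ together determine the record through time $\tau_l+a$. The guarantee therefore implies (2) for the conditional distribution of $G$. By (4), $G$ is finite, and its conditional mean is at most $M(v)$.

Let $N_t$ count the visits through time $t$. Then

$$t<\tau_{N_t+1}=\sum_{l\ge0}(\tau_{l+1}-\tau_l)\mathbf 1\{\tau_l\le t\}.$$

Taking expectations gives $t\le M(v)(E[N_t]+1)$. The counts $N_t$ sum to at most $mt$ over all nodes. Divide by $tM(v)$, sum over the nodes, and let $t\to\infty$. □

### A.3. Proof of Theorem 2

By (5), it suffices to prove that $\liminf_mV^m\ge v$ whenever $\sum_i1/M_i(v)\le1$. Fix $\varepsilon>0$, and take a $v$-safe gap $G_i$ of mean $M_i(v)$ for each $i$. Truncate it at a large value, and then raise its hazards slightly to rational numbers. Both operations preserve safety by (3), and they change the mean as little as we wish. We may thus assume that each $G_i$ has finite support and rational probabilities, with $\sum_i1/E[G_i]\le1+\varepsilon$.

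The numbers $\rho_i(a)=P(G_i>a)/E[G_i]$ sum to 1 over $a\ge0$. Choose a positive integer $Q$ such that every $Q\rho_i(a)$ is an integer. Given $m$, let $m'$ be the least multiple of $Q$ with $m'\ge m$, and add fictitious copies so that each node has $m'$ copies.

Assign nominal age $a$ to $m'\rho_i(a)$ copies of node $i$. In each period, request visits to a uniformly random subset of $m'(\rho_i(a)-\rho_i(a+1))$ of the copies with nominal age $a$. Reset their nominal ages to 0, and increase all others by 1. The number of copies of each nominal age stays constant. Given the entire past, a copy of nominal age $a$ is requested with probability

$$1-\rho_i(a+1)/\rho_i(a)=h_i(a+1).$$

By (3), every attack meets a request with conditional probability at least $v$.

There are $m'\sum_i1/E[G_i]$ requests in each period, which is at most $(1+2\varepsilon)m$ for large $m$. Carry out a uniformly random $m$ of them, or all of them if there are fewer. Nominal ages follow the requests whether or not they are carried out. Given the request process, each future request is carried out with probability at least $1/(1+2\varepsilon)$. Hence $V^m\ge v/(1+2\varepsilon)$ for large $m$. □

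### A.4. Proof of Proposition 2

Theorem 2 gives $\bar V\le U=R(n)/n$. Suppose $\min(X,n)$ equals a constant $D$. Let $G$ be $D$ times a geometric random variable with success probability $D/n$. This gap is $(D/n)$-safe and has mean $n$, so $\bar V=U$.

Now suppose $\min(X,n)$ is not deterministic, so that $U<1$, and assume $\bar V=U$. For each $v<U$, there is a $v$-safe gap with mean at least $n$. By (4), a subsequential limit as $v\uparrow U$ is a $U$-safe gap $G$ with $E[G]\ge n$. Summing (2) over $a$, and using the concavity of $R$ and $R(0)=0$, gives

$$U\,E[G]\le E[R(G)]\le R(E[G])\le\frac{R(n)}nE[G]=U\,E[G].$$

Hence every constraint in (2) is tight, and so is Jensen's inequality.

If $G$ were bounded, the detection probability at the last reachable age would be $1>U$. So $G$ is unbounded. Let $\delta$ be its smallest possible value. Equality in Jensen's inequality makes $R$ affine on $[\delta,\infty)$. Since $R$ is bounded, it is constant there, which means that $X\le\delta$.

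The tight constraint at $a=0$ now reads $S(\delta)P(G=\delta)=U$. The tight constraint at $a=\delta-1$ implies $P(G=\delta)\le U$. Therefore $S(\delta)=1$, and $X=\delta$ almost surely, a contradiction. □

### A.5. Proofs of Theorem 4 and Corollary 2

We first show that a binomial random variable $Y$ with mean $\lambda>0$ satisfies

$$E[\min(Y,N)]\ge\Big(1-\frac1{2\sqrt N}\Big)\min(\lambda,N)\tag{15}$$

for every positive integer $N$. By lowering the success probability, we may assume $\lambda\le N$. For any $z<N$, we have $(y-N)^+\le(y-z)^2/(4(N-z))$. Take $z=\lambda-\lambda/\sqrt N$. Then $N-z\ge\sqrt N$ and $E[(Y-z)^2]\le\lambda+\lambda^2/N\le2\lambda$. Thus $E[(Y-N)^+]\le\lambda/(2\sqrt N)$, which proves (15).

*Rounding the rates.* Fix an integer $N\ge2$. Round each $f_i$ up to the nearest value $\phi_i$ on the grid

$$\{f_{\max}(1+1/N)^{-j}:\ j=0,1,\ldots\}.$$

Then $\sum_i\phi_i\le1+1/N$, and the grid values sum to $(N+1)f_{\max}$. Set

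$$Z=1+\frac1N+N^3(N+1)f_{\max},\qquad F_i=\frac{N\phi_i}Z\le1.$$

Given $X_i$, let $Y_i$ be binomial with parameters $X_i$ and $F_i$.

*Rounding the policies.* Apply Lemma 2 to $Y_i$ with $d=N$. As in the proof of Theorem 3, some revisit policy $(\delta_i,p_i)$ on $N$ nodes guarantees at least $\frac23E[\min(Y_i,N)]/N$ against attack time $Y_i$.

If $\delta_i<N$, replace $p_i$ by a multiple $\hat p_i$ of $1/N$ in the interval

$$\big[(1-1/N)p_i,\ (1-1/N)p_i+1/N\big].$$

If $\delta_i=N$, set $\hat p_i=1$. Each hazard retains at least a fraction $1-1/N$ of its value. So does the detection probability (3), because $s\mapsto1-\prod_j(1-sh_j)$ is concave on $[0,1]$ and vanishes at 0. There are $N^2$ possible pairs $(\delta_i,\hat p_i)$.

*Forming the teams.* Divide the nodes that share a triple $(\phi_i,\delta_i,\hat p_i)$ into teams of $N$. For each triple, complete at most one team with fictitious nodes. Give a team with grid value $\phi$ the selection probability $N\phi/Z$. These probabilities sum to at most

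$$\frac1Z\Big(\sum_i\phi_i+N\cdot N^2\cdot(N+1)f_{\max}\Big)\le1.$$

In each period, independently select at most one team with these probabilities, and perform the next step of its revisit policy.

During an attack on node $i$, the number of steps taken by its team is distributed as $Y_i$. This number is independent of the past and of the draws made within the team. By (15), and because $\phi_i\ge f_i$ and $Z\ge1$, the conditional detection probability is at least

$$\frac23\Big(1-\frac1N\Big)\Big(1-\frac1{2\sqrt N}\Big)\frac{u_i(f_i)}Z\ \ge\ \frac23\Big(1-\frac2N-\frac1{2\sqrt N}-N^3(N+1)f_{\max}\Big)u_i(f_i).$$

Put $x=f_{\max}^{1/9}<1$ and $N=\lceil x^{-2}\rceil$, so that $2\le N\le2x^{-2}$. The three subtracted terms are at most $2x$, $x/2$, and $24x$. This proves Theorem 4.

For Corollary 2, let $f$ attain (1). When $X_i\ge b$, replacing $f_i$ by $\min(f_i,1/b)$ leaves $u_i(f_i)$ unchanged. Theorem 4 and (11) then give the lower bound.

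For the upper bound, take $n>b$ and replace the attack time $X$ in (10) by $\max(X,b)$. This changes the attack time with probability less than $b/(2n-1)$, so it raises $V$ by at most that amount. It does not lower $U$. Hence $r_b\le2(n+b)/(3n-1)$, and letting $n\to\infty$ completes the proof. □
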